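# On covering the inclusion boundary of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian Networks; inclusion boundary; Markov equivalence; min–max theorems.

## Abstract

By adding or removing one arc, an acyclic digraph reaches in general only a part of the inclusion boundary of its equivalence class. We ask how many members of the class are needed to reach all of it.

This is a set cover problem over as many as $n!$ graphs. We solve it with an exact min–max formula, and with an algorithm that finds a smallest cover in time polynomial in the sizes of its input and output. Both rest on an analogue of Dilworth's theorem for the parent sets of Markov equivalent graphs. With at most $d$ parents per vertex, the worst case is $c_dn+O_d(1)$, for an explicit constant $c_d$.

We also show that sampling the class at random gains at most a factor of two over a smallest cover, while repeated covered arc reversal can lose an exponential factor. If non-covered arc reversals must be covered as well, the problem becomes NP-hard.

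## 1 Introduction

Two acyclic digraphs (≡ DAGs) are equivalent if they determine the same Bayesian Network model. The models are partially ordered by inclusion. Those immediately above or below the model of a DAG $G$ form its *inclusion boundary* $\mathcal{IB}(G)$. Chickering (2002) proved that they are exactly the models obtained by adding or removing one arc in some DAG equivalent to $G$.

Castelo and Kočka (2002, Figure 4) point out that each member of the class may reach only some of these models. Since enumerating the class is expensive, they visit a few members by repeated covered arc reversal (≡ RCAR), and conjecture that this may suffice to simulate the whole boundary. Their proposal raises a question that seems not to have been asked:

> How many members of an equivalence class are needed to reach its entire inclusion boundary, and which ones?

We call this number the *covering number* $\tau(G)$. It bounds from below the work of any method that inspects the whole boundary through the neighborhoods of individual DAGs.

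Earlier work treats the boundary and the class separately. The boundary was described through essential graphs by Auvray and Wehenkel (2002) and Chickering (2002), and algebraically by Studený (2005). These descriptions allow one to build a suitable DAG for each neighbor, but do not say how far the DAGs can be shared. Maathuis et al. (2009) characterized the possible parent sets of one vertex. Wienöbst et al. (2023) enumerate the whole class efficiently. Bernstein and Tetali (2017) showed that random arc reversals within a class can mix slowly when large cliques overlap.

We make three contributions.

1. The fewest equivalent DAGs that exhibit a given collection of parent sets equals the largest number of those parent sets of which no two occur together (Corollary 4.1).
2. A refinement of this fact gives a formula and an algorithm for $\tau(G)$, for every $G$ (Theorem 5.1). We also find the sharp growth rate of $\tau(G)$ when the number of parents is bounded (Theorem 5.2).
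3. We compare smallest covers with random sampling and with RCAR. We then prove that the corresponding problem for the larger ENCR neighborhood of Castelo and Kočka is NP-hard (Section 6).

The next section fixes the notation and states the known results that we use.

## 2 Preliminaries

### 2.1 Graphical Terminology

Let $G$ be a DAG on a set $V$ of $n\ge2$ vertices, and let $\mathcal C$ be its equivalence class. A *member* is an element of $\mathcal C$. An arc is *compelled* if all members contain it. The other adjacencies are *lines*. They form an undirected graph $U$ on $V$, whose components are the *chain components*. We write $pa^*(b)$ for the set of compelled parents of $b$.

A *clique* is a complete set of $U$, not necessarily maximal. For $D\subseteq V$, we write $N(D)$ for the set of vertices outside $D$ that are joined to $D$ by a line. An orientation of $U$ is *perfect* if it is acyclic and every parent set in it is a clique. An arc $a\to b$ of a DAG is *covered* if $pa(b)=pa(a)\cup\{a\}$.

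### 2.2 Markov Equivalence

We use the following facts.

* **(E1)** The graph $U$ is chordal. The set $pa^*(b)$ is constant on each chain component, and compelled arcs create no directed cycle among the components. The members are exactly the DAGs formed by the compelled arcs and a perfect orientation of $U$ (Andersson et al., 1997).
* **(E2)** In a chordal graph, every ordering of a complete set is the beginning of a topological order of some perfect orientation (Auvray and Wehenkel, 2002, Lemma 2.2).
* **(E3)** The members are exactly the DAGs obtained from $G$ by sequences of covered arc reversals (Chickering, 1995).
* **(E4)** Take an indeterminate $X_v$ for each vertex, and put $X_S=\prod_{v\in S}X_v$. Two DAGs are equivalent if and only if they have the same polynomial
$$\pi=\sum_{b\in V}(X_b-1)X_{pa(b)}.$$
This is the characterization by standard imsets (Studený, 2005), in other notation.

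### 2.3 The Covering Number

**Definition 2.1.** *Cover.* A member *reaches* a model if adding or removing one of its arcs gives a DAG of that model. A *cover* is a set of members that together reach every model in $\mathcal{IB}(G)$. The covering number $\tau(G)$ is the smallest size of a cover.

### 2.4 Combinatorial Tools

The first two results below may be found in Schrijver (2003).

* **(T1)** *König.* A $t$-regular bipartite multigraph is the union of $t$ edge-disjoint perfect matchings.
* **(T2)** *Gale.* Consider a network with integer or infinite capacities, and integer net outflows that sum to zero. An integer flow with these outflows exists if and only if the total outflow of every node set is at most the capacity of the arcs leaving it.
* **(T3)** *Chvátal (1984).* Suppose a graph has a linear order with no induced path $a,b,c,d$ such that $a<b$ and $d<c$. Then its chromatic number equals its clique number.
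* **(T4)** *Kleitman et al. (1971).* Every finite poset has a largest antichain that is invariant under all automorphisms.

## 3 Families and the Inclusion Boundary

**Definition 3.1.** *Family.* A family is a pair $f=(b_f,P_f)$ such that $b_f\notin P_f$ and $K_f=P_f\cup\{b_f\}$ is a clique. A member *contains* $f$ if its parent set of $b_f$ is $P_f^+=P_f\cup pa^*(b_f)$. The *region* $D_f$ of $f$ is the component of $U-P_f$ that contains $b_f$.

Note that $N(D_f)=P_f$. We count a vertex among its own descendants.

**Lemma 3.1.** *In a member that contains $f$, the vertices reached from $b_f$ along oriented lines are exactly those of $D_f$. The set $de(f)$ of all descendants of $b_f$ depends only on $f$.*

*Proof.* Let $R$ be the set reached along oriented lines. It is connected and avoids $P_f$, so $R\subseteq D_f$.

We show, by induction along directed paths, that all parents in $U$ of a vertex of $R$ lie in $R\cup P_f$. This holds for $b_f$. Suppose it holds for $u\in R$, and let $u\to v$ be an oriented line. Any other parent of $v$ in $U$ is adjacent to $u$. It is therefore a child or a parent of $u$, and lies in $R\cup P_f$. Hence $N(R)\subseteq P_f$, and $R=D_f$.

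By (E1), $de(f)$ is the smallest superset of $D_f$ that includes a chain component whenever it includes a compelled parent of that component. □

We write $f\leadsto g$ if $K_f\cap D_g=\emptyset$. Two regions are *separated* if they are disjoint and no line joins them.

**Lemma 3.2.** *Suppose that $f\leadsto g$. If also $g\leadsto f$, then $D_f$ and $D_g$ are separated. Otherwise $D_g\subsetneq D_f$.*

*Proof.* The connected set $D_g$ lies in one component of $U-P_f$. If this component is $D_f$, then $D_g\subseteq D_f\setminus\{b_f\}$, and $b_g\in K_g\cap D_f$ shows that $g\not\leadsto f$. If it is another component, the regions are separated. Then $K_g\subseteq D_g\cup N(D_g)$ avoids $D_f$, so $g\leadsto f$. □

**Lemma 3.3.** *For every member $H$ and family $g$, some member contains $g$ and all families $f$ of $H$ with $f\leadsto g$. In particular every family occurs in a member. Two distinct families $f,g$ occur in a common member if and only if $f\leadsto g$ or $g\leadsto f$.*

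*Proof.* By (E2), orient $U[D_g\cup P_g]$ perfectly, with $P_g$ first and $b_g$ next. Use this orientation for the lines with an end in $D_g$, and keep that of $H$ elsewhere.

No oriented line leaves $D_g$, so the result is acyclic. Vertices outside $D_g$ only lose their parents in $D_g$, so the result is perfect. It contains $g$, and every $f$ of $H$ for which $K_f$ avoids $D_g$.

Conversely, suppose that a member contains $f$ and $g$, with $b_f$ before $b_g$ in a topological order. Then all of $K_f$ precedes $b_g$, and $f\leadsto g$ by Lemma 3.1. □

**Definition 3.2.** *Conflict.* Distinct families $f,g$ *conflict* if $K_f$ meets $D_g$ and $K_g$ meets $D_f$, that is, if no member contains both. A *conflict set* is a set of pairwise conflicting families.

For example, distinct families with the same clique $K_f$ conflict.

We now express the known description of the boundary in terms of families. Let a member contain $f=(b,P)$. We may remove $a\to b$ when $a\in P_f^+$, and we may add $a\to b$ when $a\notin P_f^+\cup de(f)$. These moves change $\pi$ by
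$$-(X_a-1)(X_b-1)X_{P_f^+\setminus\{a\}}\qquad\text{and}\qquad +(X_a-1)(X_b-1)X_{P_f^+},\tag{1}$$
respectively. So the validity of a move and the resulting model depend only on $f$ and $a$. We call $f$ a *witness* of that model. A member reaches a model if and only if it contains one of its witnesses.

A polynomial $\pm(X_a-1)(X_b-1)X_S$ determines its sign, the pair $\{a,b\}$ and the set $S$. Hence **every model in $\mathcal{IB}(G)$ has one or two witnesses**, at most one at $a$ and one at $b$. A family is *forced* if it is the only witness of some model, and *optional* otherwise.

Let $V_0$ be the set of vertices without compelled parents, which is a union of chain components. Let $\Omega$ be the set of vertices of $V_0$ that are joined by lines to all other vertices of $V_0$.

**Lemma 3.4.** *A family $f=(b,P)$ is optional if and only if $b\in V_0$ and every $a\notin P\cup de(f)$ has parent set exactly $P$ in some member. Two distinct optional families $f,g$ witness a common model if and only if*

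1. *$K_f=K_g$, or*
2. *$P_f=P_g=\Omega$, and $b_f,b_g$ lie in different components of $U[V_0\setminus\Omega]$.*

*Proof.* The removal of a compelled arc has one witness, so $f$ is forced if $b\notin V_0$.

Let $b\in V_0$. Then $P_f^+=P$ and $de(f)\cap V_0=D_f$. The removal of $a\to b$ has the second witness $(a,K_f\setminus\{a\})$. This accounts exactly for the pairs in case 1.

By (1), the addition of $a\to b$ has a second witness if and only if some family $g$ at $a$ has $P_g^+=P$ and $b\notin de(g)$. The last condition is automatic. If $a$ lies in another chain component, it holds because $b\in V_0$. Otherwise $D_f$ and $D_g$ are different components of $U-P$. This proves the first statement.

It also shows that optional families $f,g$ witness a common addition exactly when $P_f=P_g=P$ and $D_f\ne D_g$. In that event each $a\in V_0\setminus P$ lies outside $de(f)$ or outside $de(g)$. By the first statement, $a$ is adjacent to all of $P$. Thus $P\subseteq\Omega$. Since $U[V_0\setminus P]$ is disconnected, also $\Omega\subseteq P$. This is case 2. □

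## 4 A Covering Theorem for Families

Lemma 3.4 shows that a cover may omit at most one family on each clique. We therefore group families by their cliques.

### 4.1 Bundles

**Definition 4.1.** *Bundle.* A bundle is a non-empty set $B$ of families with the same clique $K_B$. We write $B\leadsto B'$ if $K_B\cap D_g=\emptyset$ for some $g\in B'$, and we say that $g$ *shows* this relation. Two bundles are *adjacent* if the relation holds in at least one direction. We write $B\succ B'$ if $B\leadsto B'$ and $B'\not\leadsto B$. Finally, $\mu(B)=\min_{f\in B}|D_f|$.

A union of pairwise non-adjacent bundles is a conflict set. Lemma 3.2 has two further consequences.

* **(B1)** Suppose that $B\succ B'$, and that $g$ shows $B\leadsto B'$. Then $D_g\subsetneq D_f$ for every $f\in B$. Hence $\mu(B')<\mu(B)$, and $g$ shows $A\leadsto B'$ whenever $A\leadsto B$.
* **(B2)** Suppose that $B\leadsto B'$ and $B'\leadsto B$. The two families that show this have separated regions, and no clique meets both. Hence every bundle $A$ satisfies $A\leadsto B$ or $A\leadsto B'$.

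**Lemma 4.1.** *If the bundles $B_1,\dots,B_m$ are pairwise adjacent, then some member contains a family from each of them.*

*Proof.* Call $g\in B_j$ *good* if $D_g$ avoids $K_{B_i}$ for all $B_i\succ B_j$.

Every $B_j$ has a good family. This is trivial if no $B_i\succ B_j$. Otherwise choose $B_k\succ B_j$ with $\mu(B_k)$ smallest, and let $g$ show this relation. For any other $B_i\succ B_j$, minimality and (B1) exclude $B_k\succ B_i$. So $B_i\leadsto B_k$, and (B1) implies that $D_g$ avoids $K_{B_i}$.

Among all good families choose one, $f\in B_j$, with $|D_f|$ smallest. We claim that $D_f$ avoids $K_{B_i}$ for all $i\ne j$. If not, choose $i\neq j$ such that $K_{B_i}$ meets $D_f$, with $\mu(B_i)$ largest. Since $f$ is good, $B_i\not\succ B_j$. So some $g\in B_i$ shows $B_j\leadsto B_i$.

Now $f\leadsto g$ and $g\not\leadsto f$, whence $D_g\subsetneq D_f$. Therefore $g$ is not good, and $K_{B_k}$ meets $D_g$ for some $B_k\succ B_i$. Here $k\ne j$, because $K_{B_j}$ avoids $D_g$. But $K_{B_k}$ meets $D_f$ and $\mu(B_k)>\mu(B_i)$, contrary to the choice of $i$. This proves the claim.

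By induction on $m$, some member contains a family from each $B_i$ with $i\ne j$. By the claim and Lemma 3.3, we can insert $f$ and retain those families. □

**Lemma 4.2.** *Suppose that no member contains families from more than $s$ bundles of a given collection. Then the collection splits into at most $s$ classes of pairwise non-adjacent bundles.*

*Proof.* By Lemma 4.1, the adjacency graph of the collection has clique number at most $s$. Order the bundles by non-decreasing $\mu$. By (T3), it suffices to exclude an induced path $B_1,B_2,B_3,B_4$ with $B_1$ before $B_2$ and $B_4$ before $B_3$.

In such a path $B_4$ is adjacent to neither $B_1$ nor $B_2$. By (B2), the relation between $B_1$ and $B_2$ holds in one direction only. The order and (B1) then give $B_2\succ B_1$. Likewise $B_3\succ B_4$.

By symmetry we may assume that $B_2\leadsto B_3$. Then (B1) gives $B_2\leadsto B_4$, so the path is not induced. □

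### 4.2 Members as Perfect Matchings

Define a bipartite graph $\mathcal M$. One side consists of the regions, and the other of the non-empty cliques. There are two kinds of edges:

* for each family $f$, an edge between $D_f$ and $K_f$, which we identify with $f$;
* for each region $D$ with $N(D)\ne\emptyset$, a *slack* edge between $D$ and $N(D)$.

The count in the second half of the next proof is the standard linear map from families to characteristic imsets (see Cussens et al., 2017).

**Lemma 4.3.** *A set of families is the set of all families of a member if and only if it is the set of non-slack edges of a perfect matching of $\mathcal M$.*

*Proof.* Fix a member $H$ and a topological order. By Lemma 3.1, the families of $H$ have distinct regions, which we call *used*. Take these families and the slack edges of all unused regions. A region with $N(D)=\emptyset$ is a chain component, and is used by its first vertex. So every region is matched exactly once.

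Let $K$ be a non-empty clique with last vertex $b$, and let $f=(b,P)$ be the family of $b$ in $H$. Then $K\subseteq K_f$, and no other family of $H$ can have clique $K$. We claim that a region $D$ with $N(D)=K$ is unused if and only if it meets $P$.

If $p\in D\cap P$, then the arc $p\to b$ leaves $D$, and $D$ is unused by Lemma 3.1. If $D\cap P=\emptyset$, then $D\subseteq D_f$. So all of $D$ comes after $K$, and no oriented line leaves $D$. The family $g$ of the first vertex of $D$ therefore has $D_g\subseteq D$. It also has $P_g\subseteq K$, so $D_g=D$. This proves the claim.

If $K=K_f$, it follows that $K$ is matched by $f$ alone. Otherwise $P\setminus K$ is a non-empty clique and lies in a single component of $U-K$. That component is the region of the family $(p,K)$, for any $p\in P\setminus K$. So $K$ is matched by exactly one slack edge. We have obtained a perfect matching.

Conversely, take any perfect matching and any non-empty clique $A$. Sum the quantity $\mathbf 1[A\subseteq K]-\mathbf 1[A\subseteq N(D)]$ over its edges $(D,K)$. The sum does not depend on the matching. Slack edges contribute zero, so the sum counts the chosen families $f$ with $b_f\in A\subseteq K_f$. For a matching obtained from a member this count is one, with $b_f$ the last vertex of $A$. Hence it is always one.

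For $|A|=1$, this says that each vertex receives one parent set, which is a clique. For $|A|=2$, it says that each line receives one direction. For $|A|=3$, it says that no triangle is a directed cycle. A shortest directed cycle in an oriented chordal graph is a triangle, so the orientation is perfect. □

### 4.3 The Min–Max Relation

Covering a bipartite graph by perfect matchings is a known flow problem (see Cariolaro and Rizzi, 2010). The additional step here is that Lemma 4.2 splits every cut into conflict sets.

**Theorem 4.1.** *Let a set $R$ of families be partitioned into bundles $B$, each with an allowance $e_B\in\{0,1\}$. The fewest members that together contain all but at most $e_B$ families of each bundle $B$ is*
$$t=\max_F\ \sum_{B:\,B\cap F\ne\emptyset}\bigl(|B\cap F|-e_B\bigr),\tag{2}$$
*where $F$ ranges over the conflict sets contained in $R$.*

*Proof.* A member contains at most one family of $F$, so $t$ members are necessary.

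For a region or clique $x$, let $z(x)$ be the number of edges of $R$ at $x$ in $\mathcal M$. Build a network whose nodes are the regions, the non-empty cliques and the bundles. Its arcs are:

* $D\to K$, of infinite capacity, for each edge $(D,K)$ of $\mathcal M$;
* $K_B\to B$, of capacity $e_B$, for each bundle $B$;
* $B\to D_f$, of infinite capacity, for each $f\in B$.

Prescribe net outflow $t-z(D)$ at a region, $z(K)-t$ at a clique, and zero at a bundle. By Lemma 4.3 the two sides of $\mathcal M$ have equal size, so these numbers sum to zero.

We verify the condition of (T2). Take a node set $Y$ that no infinite arc leaves. Let $\mathcal D$ be its regions and $\mathcal K$ its cliques. Every neighbor in $\mathcal M$ of a region in $\mathcal D$ lies in $\mathcal K$. Put
$$s=|\mathcal K|-|\mathcal D|,\qquad Z=\{f\in R: K_f\in\mathcal K,\ D_f\notin\mathcal D\}.$$
The total outflow of $Y$ is $|Z|-st$.

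If a bundle $B$ meets $Z$, then $K_B\in Y$. Also $B\notin Y$, since otherwise an infinite arc would leave $Y$. So the capacity leaving $Y$ is at least $\sum_{B\cap Z\ne\emptyset}e_B$.

Every perfect matching has exactly $s$ edges from $\mathcal K$ to regions outside $\mathcal D$. By Lemma 4.3, $s\ge0$ and no member contains more than $s$ families of $Z$. By Lemma 4.2, the non-empty sets $B\cap Z$ split into at most $s$ classes, and the union of each class is a conflict set. Applying (2) to each class and adding, we get
$$|Z|-\sum_{B\cap Z\neq\emptyset}e_B\le st.$$
This is the required inequality, so an integer flow exists.

Give each edge of $\mathcal M$ a multiplicity equal to the flow on its arc $D\to K$. For each $f\in B\subseteq R$, add one and subtract the flow on $B\to D_f$, which is at most one. The multiplicities are non-negative, and every degree equals $t$. In each bundle $B$, at most $e_B$ families have multiplicity zero. By (T1) and Lemma 4.3, this multigraph decomposes into the required $t$ members. □

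Setting all allowances to zero gives the following.

**Corollary 4.1.** *For every set $R$ of families, the fewest members that together contain $R$ equals the largest size of a conflict set in $R$.*

For a complete DAG, two families occur together exactly when $K_f\subseteq P_g$ or $K_g\subseteq P_f$. The corollary is then an instance of the theorem of Dilworth (1950). In general the relation $\leadsto$ is not transitive.

## 5 The Covering Number

### 5.1 An Exact Formula

Let $C$ be a component of $U[V_0\setminus\Omega]$, or let $C=\emptyset$ if $V_0=\Omega$. Let $O_C$ consist of all optional families except those of the form $(b,\Omega)$ with $b\notin C$.

**Theorem 5.1.** *For every DAG $G$,*
$$\tau(G)=\min_C\ \max_F\ \Bigl(|F|-\bigl|\{K_f: f\in F\cap O_C\}\bigr|\Bigr),\tag{3}$$
*where $F$ ranges over all conflict sets. A smallest cover can be found in time polynomial in $n$ and $\tau(G)$.*

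*Proof.* A set of members is a cover if and only if there is no model all of whose witnesses it omits. By Lemma 3.4, this means that the omitted families have distinct cliques and all belong to a single set $O_C$.

Fix $C$. Group $O_C$ by cliques into bundles of allowance one. Make every other family a bundle of allowance zero. Theorem 4.1 gives the inner maximum in (3), and the formula follows.

A member reaches fewer than $n^2$ models, so $|\mathcal{IB}(G)|\le n^2\tau(G)$. By (1), distinct cliques with at least two vertices give distinct removals. Hence $U$ has at most $n+n^2\tau(G)$ non-empty cliques. They can be listed as the subsets of the sets $K_f$ for $f$ in $G$.

The network of Theorem 4.1 therefore has size polynomial in $n$ and $\tau(G)$, and Lemmas 3.1 and 3.4 identify the optional families. For $t=1,2,\dots$, solve its flow problem for each of the at most $n$ choices of $C$. The first feasible flow has $t=\tau(G)$. Decompose it into perfect matchings to obtain the cover. □

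**Corollary 5.1.** *A complete DAG on $n$ vertices has $\tau=\max_k\,(k-1)\binom nk$.*

*Proof.* Here $V_0=\Omega$ and all families are optional. The families with $|K_f|=k$ form a conflict set of value $(k-1)\binom nk$ in (3).

Conversely, let a conflict set have $m_k$ families with $|K_f|=k$. A uniformly chosen member contains each of these with probability $1/\bigl(k\binom nk\bigr)$, so $\sum_k m_k/\bigl(k\binom nk\bigr)\le1$. These $m_k$ families use at least $m_k/k$ cliques. Thus the value of the set is at most $\sum_k m_k(k-1)/k\le\max_k(k-1)\binom nk$. □

For $n=3,4,5,6$ this gives $3,8,20,45$, for classes of sizes $6,24,120,720$.

### 5.2 A Bounded Number of Parents

For $d\ge1$ define
$$c_d=\frac{d+1}{2}\binom{d}{\lfloor d/2\rfloor}+2^{d-1}-1 .$$
This sequence is increasing, and begins $1,4,9,22$.

**Theorem 5.2.** *If every vertex of $G$ has at most $d$ parents, then $\tau(G)\le c_d(n-1)+1$. For every $n\ge d+2$, some such DAG has $\tau(G)\ge c_d(n-d-1)$.*

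*Proof.* Let $(v,Q)$ be a family of $G$ with $q=|Q|\ge1$. Let $R_v$ be the set of families $f$ with $v\in K_f\subseteq Q\cup\{v\}$. Order it by putting $f<g$ when $K_f\subseteq P_g$. Since $f<g$ implies $f\leadsto g$, every conflict set in $R_v$ is an antichain.

The permutations of $Q$ act on this poset. Their orbits are:

* $\mathcal A_i=\{(v,P):|P|=i\}$, of size $\binom qi$, for $0\le i\le q$;
* $\mathcal B_j=\{(b,P):v\in P,\ |P|=j\}$, of size $j\binom qj$, for $1\le j\le q$.

Put $\mathcal B_0=\emptyset$. For $i<j$, each element of $\mathcal A_i\cup\mathcal B_i$ lies below an element of $\mathcal B_j$. So every invariant antichain is contained in one of the antichains
$$F_j=\mathcal B_j\cup\mathcal A_j\cup\dots\cup\mathcal A_q .$$
We have $|F_{j+1}|-|F_j|=(j+1)\bigl(\binom q{j+1}-\binom qj\bigr)$. Thus $|F_j|$ is largest at $j=\lceil q/2\rceil$, where it equals $c_q+1$.

By (T4), no antichain is larger. The family $(v,Q)$ is incomparable with all others, so antichains that omit it have at most $c_q$ elements. By Corollary 4.1, at most $c_d$ members suffice to contain $R_v\setminus\{(v,Q)\}$.

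Every family not contained in $G$ belongs to some $R_v$, namely for the last vertex $v$ of its clique in $G$. At most $n-1$ vertices have $Q\ne\emptyset$. Adding $G$ itself gives the upper bound.

For the lower bound, take a complete DAG on a set $Q$ of $d$ vertices. Add $n-d-1$ vertices with parent set $Q$, and one isolated vertex. There are no immoralities, so all adjacencies are lines. By Lemma 3.4, the isolated vertex makes every family with $P_f\ne\emptyset$ forced.

For each of the $n-d-1$ vertices $v$, take the $c_d$ families of $F_{\lceil d/2\rceil}\setminus\{(v,Q)\}$. They are all forced. For each such family $g$ we have $Q\not\subseteq P_g$, so $D_g$ consists of all non-isolated vertices outside $P_g$. Among these families, $f\leadsto g$ therefore means $K_f\subseteq P_g$.

This inclusion fails for families that belong to the same $v$, since they form an antichain. It also fails when $f$ belongs to $v$ and $g$ to another vertex, since $v\in K_f\setminus P_g$. So we have a conflict set of $c_d(n-d-1)$ forced families. □

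## 6 The RCAR Algorithm and the ENCR Neighborhood

### 6.1 Random Members

A randomized traversal operator draws a member and then inspects its neighbors. Let $p(G)$ be the largest $p$ for which some distribution on $\mathcal C$ reaches each model of $\mathcal{IB}(G)$ with probability at least $p$.

**Theorem 6.1.** *For every DAG $G$, we have $1/\tau(G)\le p(G)\le2/\tau(G)$. The constant $2$ is best possible.*

*Proof.* A uniform draw from a smallest cover gives the lower bound.

Now fix a distribution that achieves $p$. Let $R$ be the set of families that occur with probability at least $p/2$. Every model has at most two witnesses, so it has one in $R$. Conflicting families are disjoint events, so a conflict set in $R$ has at most $2/p$ elements. Corollary 4.1 gives $\tau(G)\le2/p$.

For a complete DAG, each model of the boundary has two conflicting witnesses on a clique of some size $k$. A uniform member reaches it with probability $2/\bigl(k\binom nk\bigr)$. The quantity $k\binom nk$ is largest at $k=\lceil n/2\rceil$. Corollary 5.1 then gives $p(G)\tau(G)\ge2-2/\lceil n/2\rceil$. □

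Each iteration of RCAR reverses a uniformly chosen covered arc. This can be exponentially worse than drawing from a cover, even when all cliques are small.

**Proposition 6.1.** *For each $n=3m+2$ with $m\geq1$, there is a DAG $G$ with $\tau(G)\le4n-3$ and at most two parents per vertex, together with a model $M\in\mathcal{IB}(G)$, such that the following holds. From a uniformly chosen member, $L$ iterations of RCAR visit a member that reaches $M$ with probability at most $(L+1)\,n\,(2/3)^m$.*

*Proof.* For $i=1,\dots,m$, join all pairs in the block $\{v_{i-1},x_i,y_i,v_i\}$ except $v_iy_i$. Add an isolated vertex $z$. Let $\mathcal C$ consist of the perfect orientations of this chordal graph. Its cliques have at most three vertices, so Theorem 5.2 with $d=2$ bounds $\tau$.

In each block we may put $v_{i-1}$ first, and orient the path $v_i,x_i,y_i$ away from any one of its vertices. Hence $|\mathcal C|\ge3^m$.

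Let $M$ result from adding $z\to x_m$ in a member that contains $f=(x_m,\{v_m\})$. Its only witness is $f$. In such a member every vertex other than $z$ descends from $v_m$, by Lemma 3.1. So $v_i$ comes first in block $i$. This forces every line of the block except $x_iv_{i-1}$, and at most $2^m$ members reach $M$.

RCAR is the simple random walk on a connected graph with vertex set $\mathcal C$. Its degrees are at most $n$, because no vertex is the head of two covered arcs. The bound $\Pr(\text{the walk is at }H)\le\deg(H)/|\mathcal C|$ holds at the start and is preserved by each step. A union bound finishes the proof. □

### 6.2 Non-Covered Reversals

The ENCR neighborhood of Castelo and Kočka (2002) consists of the models obtained from some member by adding an arc, removing an arc, or reversing a non-covered arc. Let $\tau_{\rm ENCR}(G)$ be the fewest members from which these three moves give all such models.

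A reversal depends on two families at once, and this makes the problem hard. Our reduction uses the link between 3-colorings and four binary test vectors due to Seroussi and Bshouty (1988). The pentagon gadget is adapted from Descartes (1954).

**Theorem 6.2.** *It is NP-hard to decide whether $\tau_{\rm ENCR}(G)\le4$, even when every vertex has at most four parents.*

*Proof.* We reduce from 3-colorability (Garey and Johnson, 1979). Let $\Gamma$ be a graph without isolated vertices.

*An auxiliary digraph $\Lambda$.* Create seven *terminals* for each vertex of $\Gamma$. For each edge $uv$, and each choice of three terminals of $u$ and two of $v$, create a pentagon with arcs $1\to2\to3\to5$ and $1\to4\to5$. Draw one arc from each of the five chosen terminals to a different node of the pentagon.

A 3-coloring of these terminals extends to the pentagon if and only if it is not constant. Also, in any 3-coloring some color appears on at least three of the seven terminals of each vertex. Hence $\Lambda$ is 3-colorable if and only if $\Gamma$ is. Moreover, $\Lambda$ is acyclic, has no isolated node, and has no arc that is bypassed by a longer directed path.

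*The DAG $G$.* Replace each node $u$ of $\Lambda$ by a pair $x_u\to y_u$. Replace each arc $u\to v$ by the arcs $x_u\to x_v$ and $x_u\to y_v$. For each pentagon node $v$, add new parentless vertices that point only to $x_v$ and $y_v$, until this pair has exactly three outside parents. Every vertex now has at most four parents.

Call the direction of the arc within a pair the *state* of its node. Whatever the states, these arcs are covered. Let $a\to b$ be any other arc, and put $P=pa(a)$ and $S=pa(b)\setminus\{a\}$. Since no arc of $\Lambda$ is bypassed, the other two outside parents of $b$ are not in $P$. Thus $|S\setminus P|\ge2$, and the arc is not covered. By (E3), the members correspond exactly to the assignments of states.

*Reversals.* Again because no arc is bypassed, reversing $a\to b$ preserves acyclicity if and only if $b$ is the tail of the arc within its pair. The reversal changes $\pi$ by
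$$(X_a-1)(X_b-1)(X_P-X_S).$$
As $|S\setminus P|\ge2$, this polynomial vanishes under the substitution $X_c=1$ only for $c\in\{a,b\}$. So the resulting model determines the arc, and then $P$ and $S$. This model has the skeleton of $G$, so no addition or removal produces it.

For an arc $u\to v$ of $\Lambda$, the four joint states of $u$ and $v$ therefore give four models, each obtainable only from its own joint state. Every other move depends on the state of at most one node. Hence a set of members gives all of ENCR if and only if it exhibits all four joint states on every arc of $\Lambda$.

At least four members are needed for this. With exactly four, the states of each node must split the members into two pairs. There are three such splittings, and two nodes exhibit all four joint states exactly when their splittings differ. So $\tau_{\rm ENCR}(G)\le4$ if and only if $\Lambda$ is 3-colorable. □

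## 7 Conclusion

The number of DAGs needed to reach an inclusion boundary is determined by pairwise conflicts between parent sets, and a smallest cover comes from a flow computation. With a bounded number of parents it is at most linear in $n$, although the class may be exponentially large. A uniform draw from such a cover is within a factor of two of the best randomized simulation of the boundary. For the ENCR neighborhood, no comparable algorithm exists unless P = NP.

Two problems remain open:

* Can the number $\tau(G)$ be computed in time polynomial in $n$ alone, without listing a cover?
* How long is the shortest sequence of covered arc reversals whose DAGs form a cover?

## References

Andersson, S., Madigan, D., and Perlman, M. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541.

Auvray, V. and Wehenkel, L. (2002). On the construction of the inclusion boundary neighbourhood for Markov equivalence classes of Bayesian network structures. In *Proc. of the Conf. on Uncertainty in Artificial Intelligence*. arXiv:1301.0553.

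Bernstein, M. and Tetali, P. (2017). On sampling graphical Markov models. arXiv:1705.09717.

Cariolaro, D. and Rizzi, R. (2010). Excessive factorizations of bipartite multigraphs. *Discrete Applied Mathematics*, 158:1760–1766.

Castelo, R. and Kočka, T. (2002). Towards an inclusion driven learning of Bayesian Networks. Technical Report CS-2002-005, University of Utrecht.

Chickering, D. (1995). A transformational characterization of equivalent Bayesian network structures. In *Proc. of the Conf. on Uncertainty in Artificial Intelligence*, pages 87–98.

Chickering, D. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554.

Chvátal, V. (1984). Perfectly ordered graphs. *Annals of Discrete Mathematics*, 21:63–65.

Cussens, J., Haws, D., and Studený, M. (2017). Polyhedral aspects of score equivalence in Bayesian network structure learning. *Mathematical Programming*, 164:285–324.

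Descartes, B. (1954). Solution to advanced problem 4526. *American Mathematical Monthly*, 61:352.

Dilworth, R. (1950). A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51:161–166.

Garey, M. and Johnson, D. (1979). *Computers and Intractability*. Freeman.

Kleitman, D., Edelberg, M., and Lubell, D. (1971). Maximal sized antichains in partial orders. *Discrete Mathematics*, 1:47–53.

Maathuis, M., Kalisch, M., and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37:3133–3164.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Seroussi, G. and Bshouty, N. (1988). Vector sets for exhaustive testing of logic circuits. *IEEE Transactions on Information Theory*, 34:513–522.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

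Wienöbst, M., Luttermann, M., Bannach, M., and Liśkiewicz, M. (2023). Efficient enumeration of Markov equivalent DAGs. arXiv:2301.12212.
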